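# On Deterministic Ascending Auctions Just Beyond Gross Substitutes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under gross substitutes, an ascending auction can be both incentive compatible and efficient. We exhibit an arbitrarily small enlargement of that domain on which no positive fraction of the efficient surplus can be guaranteed as the number of objects grows. The auctions we consider are deterministic and exactly incentive compatible. They may use any non-negative, personalized bundle prices, but must respond only to past demand reports and charge the final prices.

There are $m$ objects and $m+1$ bidders, of whom $m$ want one known object each. The remaining bidder's valuation is either additive, or submodular and within a factor $1+o(1)$ of a unit-demand valuation. On this domain the guarantee of every such auction is $O(\log\log\log m/\log\log m)$. If "submodular" is relaxed to "fractionally subadditive," the guarantee is $O(\sqrt{\log\log m/\log m})$, while $\Omega(1/\log m)$ is attainable. No limit is placed on rounds, communication or computation.

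**Keywords:** ascending auctions, combinatorial auctions, gross substitutes, submodularity, incentive compatibility, approximate efficiency

## 1 Introduction

The English auction sells an object efficiently, rewards sincere bidding, and never lowers its price. A long literature asks when these three properties can be kept together in the sale of several objects. Demange et al. (1986) keep them for bidders who want one object each, and Ausubel (2004) for identical objects with diminishing marginal values. De Vries, Schummer and Vohra (2007), henceforth DSV, keep them whenever valuations satisfy the gross substitutes condition of Kelso and Crawford (1982); see also Ausubel and Milgrom (2002).

DSV also prove a partial converse. With two objects and at least three bidders, one of whom regards the objects as complements, no ascending auction always reaches the Vickrey–Clarke–Groves (VCG) outcome.

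That converse concerns one exact outcome, and it rests on outright complementarity. It therefore leaves a natural hope. Suppose that objects are substitutes in the ordinary sense of diminishing marginal values, or even that valuations are very close to gross substitutes. Then perhaps a designer can keep rising prices and sincere bidding at the cost of a little surplus. We show that, for deterministic auctions, the worst-case cost is almost all of it.

### Giving Up Exact Efficiency

Our markets have $m$ objects, a *local* bidder for each object, and one *global* bidder. If the global bidder's valuation is known to be either additive or unit-demand, the DSV auction is incentive compatible and efficient.

Now also admit submodular valuations that are within a factor $1+\varepsilon$ of unit-demand. We prove that the fraction of the efficient surplus guaranteed by any deterministic, incentive compatible ascending auction tends to zero as $m$ grows (Theorem 2). This holds for every $\varepsilon>0$, and even when $\varepsilon$ shrinks with $m$. The same conclusion follows for every convex domain that contains the unit-demand valuations, given at least $m+1$ bidders (Corollary 1).

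The rates in Theorem 2 are slow, and for these markets they cannot be faster than logarithmic (Theorem 3). Much more is lost by an auction that insists on being efficient when all valuations are additive. With one submodular bidder and $m$ a square, it guarantees at most $6/\sqrt m$ (Theorem 1). Table 1 places the main result in the literature.

| Environment | Best guarantee | Source |
|---|---|---|
| Gross substitutes | $1$ | DSV |
| Two objects, complements allowed | VCG outcome unattainable | DSV |
| Local bidders, one all-or-nothing bidder | $(\log m)^{-1+o(1)}$ | Dütting et al. (2017), Christodoulou et al. (2022) |
| Local bidders, one fractionally subadditive bidder | $\Omega(1/\log m)$ and $O(\sqrt{\log\log m/\log m})$ | This paper |
| Local bidders, one submodular bidder | $O(\log\log\log m/\log\log m)$ | This paper |

*Table 1: Deterministic, incentive compatible ascending auctions.*

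The closest earlier bounds concern the clock auctions of Milgrom and Segal (2020), in which each bidder simply wins or loses. Dütting et al. (2017) show that a deterministic clock loses an almost logarithmic factor when it must choose between one bidder and a group of others. Our Lemmas 3 and 5 build on the tension they identify, between the surplus of a group and the revenue a clock can raise from it. Their conflict, however, is imposed by perfect complementarity. Our global bidder is content with part of a bundle, and the auctioneer is free to choose which bundles to offer him.

Other negative results restrict the auction in ways that we do not. Gul and Stacchetti (2000) and Blumrosen and Nisan (2010) restrict the form of prices. Ron (2024) requires obvious strategy-proofness, which already precludes efficiency for additive bidders. Dobzinski et al. (2022) and Qiu (2026) require dominant strategies and bounded communication. Roughgarden et al. (2017) ask, as we do, whether guarantees survive a small departure from gross substitutes; their general lower bounds count value queries. We know of no earlier bound tending to zero that applies to complement-free valuations and to ascending auctions with unrestricted prices and communication.

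### The Argument

Two facts drive the proof. First, an ascending auction obtains an upper bound on a local bidder's value only by pricing him out. Second, incentive compatibility entitles the global bidder to the best offer that *any* of his reports would have produced. Suppose that he is indifferent among many offers, each of which would be withdrawn if a single local bidder had a higher value. Then the auctioneer may have to check all of them, pricing out many bidders for the sake of one purchase. The idea of making the best offer hard to find is due to Dobzinski (2011), who measures its cost in queries rather than in surplus.

The auctioneer's obvious defense is to make no such offers to a bidder whose value is small relative to the market. Most of our work goes into removing this defense. We construct local values whose total is large but cannot be verified without being destroyed, so that even a negligible bidder must be served. We then show that the offers made to him can be turned into fragile ones that do not interfere with each other.

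Section 2 gives the model. Section 3 establishes the two facts and gives an example. Section 4 proves the main theorem, and Section 5 discusses what remains possible.

## 2 The Auction Problem

There is a set $G$ of $m$ objects and a finite set $N$ of bidders. A valuation is a non-decreasing function $v:2^G\to\mathbb N_0$ with $v(\emptyset)=0$, and payoffs are quasi-linear. An assignment $\mu$ gives disjoint bundles to the bidders. Its surplus is $\sum_j v_j(\mu_j)$, and $V(N)$ is the largest possible surplus. We write $x(S)=\sum_{g\in S}x_g$, and $\log$ has base 2.

A valuation is *additive* if $v(S)=\sum_{g\in S}v(\{g\})$, and *unit-demand* if $v(S)=\max_{g\in S}v(\{g\})$. Both kinds satisfy gross substitutes. A *coverage* valuation is a non-negative combination of functions $S\mapsto\mathbf 1[S\cap U\ne\emptyset]$. A valuation is *fractionally subadditive*, or *XOS*, if it is a maximum of additive functions with non-negative weights. Coverage valuations are submodular, and submodular valuations are XOS (Lehmann et al., 2006).

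**Definition 1** An **ascending auction** on a domain $\prod_j\mathcal V_j$ associates with each profile $v$ an assignment $\mu^v$ and a non-decreasing price path $P^v:[0,1]\to\mathbb R_+^{N\times 2^G}$, along which the empty bundle is free. Two conditions must hold.

(a) Bundle $\mu_j^v$ belongs to bidder $j$'s demand set (his set of payoff-maximizing bundles) at $P^v(1)$, and he pays its final price.

(b) If $(P^v,\mu^v)\ne(P^{v'},\mu^{v'})$, there is a time $t$ such that the two paths agree on $[0,t]$ and some bidder's demand set at $P^v(t)$ differs between $v$ and $v'$.

This follows Definition 8 of DSV, with a stronger informational condition. They require that profiles with the same demands along the whole path have the same path. Condition (b) adds that the auction cannot react to a report before it is made, and that the assignment also depends only on the reports. Any auction that proceeds in rounds, choosing its next step from earlier demand reports, satisfies (b).

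**Definition 2** An ascending auction is **incentive compatible** if, at every profile, no bidder $j$ gains by bidding according to another valuation in $\mathcal V_j$. Its **guarantee** is the largest $\rho\le1$ such that its surplus is at least $\rho V(N)$ at every profile.

Incentive compatibility is necessary for sincere bidding to be an ex post equilibrium. On the gross substitutes domain, the DSV auction is incentive compatible and has guarantee 1.

In a *local–global market*, $N=\{0\}\cup G$. Local bidder $g$ has valuation $x_g\mathbf 1[g\in S]$, where $x_g\in\mathbb N_0$ is private. Bidder 0 is the global bidder. Call a valuation *$\varepsilon$-flat* if $v(G)\le(1+\varepsilon)v(\{g\})$ for every $g$. It then lies between $u$ and $(1+\varepsilon)u$ for a unit-demand valuation $u$ that values all objects equally.

**Definition 3** In the domain $\mathcal D_{\rm cov}(\varepsilon)$, the market is local–global and bidder 0's valuation is either additive or an $\varepsilon$-flat coverage valuation. The domain $\mathcal D_{\rm xos}(\varepsilon)$ is defined in the same way with XOS in place of coverage.

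Valuations are unbounded integers, so we may measure money in a large unit. Any finite collection of rational-valued valuations then becomes admissible. We do this without further comment. Our negative results also hold for real valuations, since an auction can be restricted to a subdomain.

## 3 Clocks

Throughout this section, fix an incentive compatible ascending auction for a local–global market.

### 3.1 Reducing the Auction

Let $X=\{1,2,4,\dots,R\}$, where $R$ is a power of two. A **clock** is a deterministic procedure that examines a vector $x\in X^G$ as follows. Every local bidder has a *level*, initially 1. At each step the clock either stops, or selects a local bidder $g$ who has not been eliminated and asks whether $x_g$ equals his level. If it does, he is *eliminated*. Otherwise his level doubles.

**Lemma 1** *Let $\mathcal P$ be a finite set of valuations of bidder 0. There are numbers $\xi_g(a)\in[a,a+\frac1{10m}]$ for $g\in G$ and $a\in X$, and a clock for each $v\in\mathcal P$, with the following property. For every $x\in X^G$, the answers given to the clock determine the assignment and payments at the profile $(v,(\xi_g(x_g))_g)$. Moreover, the eliminated bidders are exactly the local bidders who do not receive their own objects.*

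**Proof** We first remove ties. Fix the valuations of everyone but $g$. If $g$ receives his object with zero payoff at value $a$, then at any higher value he can secure a positive payoff by bidding as $a$. So there is at most one value at which he receives his object with zero payoff. Draw the $\xi_g(a)$ independently and uniformly from finite subsets of their intervals, each with more than $m|\mathcal P||X|^m$ elements. With positive probability no such tie occurs for any $(v,x,g)$. Fix such a draw, and fix $v$.

At any step of a clock, the vectors consistent with the answers form a product $\prod_g X_g$, and the level of $g$ is $\min X_g$. Suppose that $(P,\mu)$ is not constant on this product. For each pair of vectors at which it differs, take a time given by condition (b), and let $t$ be the least of these finitely many times. All the price paths agree on $[0,t]$. Some local bidder $g$ has different demand sets at time $t$ for two values in $X_g$, so in particular he has not been eliminated.

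Let $p$ be his lowest price at time $t$ for a bundle containing $g$. Prices are non-negative, so at every value above $p$ he demands exactly the cheapest bundles containing $g$. Hence $\xi_g(\min X_g)\le p$. Prices never fall and ties have been excluded, so he fails to receive his object at every vector in the product with $x_g=\min X_g$. Let the clock ask him next.

After finitely many steps, $(P,\mu)$ is constant on the remaining product. The clock then questions every remaining local bidder who does not receive his object until he is eliminated, and stops. ∎

We speak of the *run of $v$ at $x$*. We write $E$ for its set of eliminated bidders, $T$ for bidder 0's bundle, and $q$ for his payment. Thus $T\subseteq E$ and $0\le q\le v(T)$. Changing $x$ in a way that changes no answer leaves the run unchanged. In particular, **raising the values of bidders who are not eliminated leaves the run unchanged.**

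The next lemma is the standard adversary argument for evaluating a conjunction of disjunctions. Let $y\in X^G$, and let $Y_1,\dots,Y_K$ be disjoint non-empty sets of local bidders on which $2y_g\in X$. A *variant* of $y$ is obtained by doubling the value of at most one member of each $Y_i$. It is *full* if one member of every $Y_i$ is doubled.

**Lemma 2** *Suppose that, for some number $u$, bidder 0's payoff in the run of $v$ is below $u$ at every full variant and at least $u$ at every other variant. Then at some full variant, the run eliminates every member of $\bigcup_iY_i$ whose value was not doubled.*

**Proof** Answer the clock according to $y$, with one exception. When $g\in Y_i$ is asked at level $y_g$ and all other members of $Y_i$ have been eliminated, answer from then on according to the value $2y_g$. Let $x$ be the resulting variant when the clock stops.

Each $Y_i$ without a doubled member contains a bidder $g$ who was never asked at level $y_g$. Doubling one such bidder in each of these sets gives a full variant with the same run as $x$. The payoff at $x$ is therefore below $u$, so $x$ is itself full. By construction, all members who were not doubled have been eliminated. ∎

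### 3.2 An Example

Lemma 2 applies directly to an auction that reproduces the outcome of separate English auctions when valuations are additive.

**Theorem 1** *Let $m=s^2$, and let bidder 0 in a local–global market have any submodular valuation. If an incentive compatible ascending auction is efficient whenever his valuation is additive, then its guarantee is at most $6/\sqrt m$.*

**Proof** Partition $G$ into blocks $Y_1,\dots,Y_s$ of size $s$. Let $v(S)=4\min\{|S|,s\}$, except that $v(S)=4s-2$ when $|S|=s$ and $S$ is not a block. The marginal value of an object added to a set of size $j$ is 4 for $j<s-1$, is 2 or 4 for $j=s-1$, is 0 or 2 for $j=s$, and is 0 thereafter. So $v$ is submodular. Apply Lemma 1 with $\mathcal P=\{v\}$ and $X=\{1,2\}$.

Fix $x$ and a bundle $S$. By bidding additively, with values $x_g+\frac1{5m}$ on $S$ and zero elsewhere, bidder 0 obtains $S$ for at most $x(S)+\frac15$. No report obtains $S$ for less than $x(S)-\frac15$. Otherwise an additive bidder with values $x_g-\frac1{5m}$ on $S$, who receives nothing when sincere, would make that report. Hence the payoff of $v$ is within $\frac15$ of $\max_S[v(S)-x(S)]$.

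This maximum is $3s$ if some block has all values equal to 1, and is at most $3s-1$ otherwise. Apply Lemma 2 with $y\equiv1$ and $u=3s-\frac12$. At the resulting profile at most $s$ local bidders receive their objects. The surplus is at most $4s+2s+1$, whereas $V(N)\ge s^2+s$. ∎

The auction in this example is trapped because it must serve a bidder who contributes almost nothing. An auction that aims only at a constant fraction of the surplus could raise every local price a little, observe that nobody leaves, and dismiss bidder 0. It could also offer him coarser bundles, at prices that rarely depend on any one local bidder. The next section shows that no such design succeeds.

## 4 The Failure of Approximate Efficiency

**Theorem 2** *Let $\varepsilon=2^{-\lceil\sqrt{\log m}\,\rceil}$. The guarantee of every incentive compatible ascending auction (Definition 1) is*

$$O\!\left(\sqrt{\frac{\log\log m}{\log m}}\right)\ \text{ on }\mathcal D_{\rm xos}(\varepsilon),
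\qquad
O\!\left(\frac{\log\log\log m}{\log\log m}\right)\ \text{ on }\mathcal D_{\rm cov}(\varepsilon).$$

*The implied constants are absolute.*

We prove the two cases together. Let $c>0$ be a small absolute constant, and let $m$ be large. Let $\alpha\ge2$ be the largest power of two not exceeding $c\sqrt{\log m/\log\log m}$ in the XOS case, or $c\log\log m/\log\log\log m$ in the coverage case. Suppose, for a contradiction, that an incentive compatible ascending auction has guarantee at least $2/\alpha$.

### 4.1 Parameters

We shall use $K$ groups of $k$ local bidders, and an offer of $s$ objects within each group. Let $R$ be the least power of two with $R\ge m$, and put

$$\delta=\frac1{16\alpha},\quad I=32\alpha(11+4\log\alpha),\quad r=2^I,\quad s=\frac r\delta,\quad k=8\alpha s,\quad L=256\alpha^3k,$$

$$b=\frac Rk,\qquad Q=8\alpha R,\qquad
\Lambda=\begin{cases}2sQ&\text{(XOS)}\\ 2^LQ&\text{(coverage)},\end{cases}\qquad
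K=\frac{256\alpha^2\Lambda}{\varepsilon R},\qquad n=Kk.$$

Note that $sb=R/(8\alpha)$, $rb=\delta sb$ and $L\le n$. Define $\Theta$ by letting $R/\Theta$ be the least power of two that is at least $256\alpha n\log m$. Finally, let

$$\Delta=\frac{8\alpha nR}{\Theta}\le 4096\,\alpha^2n^2\log m,\qquad \eta=\frac{\Delta}{m^{1/(20\alpha)}-n}.$$

We have $\log k=O(\alpha\log\alpha)$. In the XOS case,
$$\log n=O\big(c\sqrt{\log m\log\log m}+\sqrt{\log m}\big),\qquad \frac{\log m}{\alpha}\ge\frac1c\sqrt{\log m\log\log m}.$$
In the coverage case, a small $c$ gives $L\le(\log m)^{1/4}$, and hence $\log n=O(\sqrt{\log m})$. So in both cases, for small $c$ and large $m$, we have $\sqrt m\le\Theta<b$ and $0<\eta\le m^{-1/(40\alpha)}$. With $X=\{1,2,4,\dots,R\}$, the same estimates give

$$(8e\alpha)^{16\alpha}n^2\eta<\tfrac13,\qquad\text{and in the coverage case}\quad (n|X|)^L\,n\eta<\tfrac13. \tag{1}$$

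Given disjoint sets $S_1,\dots,S_K$ of size $s$, define

$$v^*(S)=\frac\Lambda\varepsilon\,\mathbf 1[S\ne\emptyset]+\Lambda f(S),\qquad
f(S)=\begin{cases}\max_i|S\cap S_i|/s&\text{(XOS)}\\[2pt] 1-\prod_i\big(1-|S\cap S_i|/s\big)&\text{(coverage)}.\end{cases} \tag{2}$$

This valuation is $\varepsilon$-flat. In the first case it is a sum of two XOS valuations, and so is XOS. In the second, $f(S)$ is the probability that $S$ meets a random set containing one uniform, independent element of each $S_i$. So $v^*$ is a coverage valuation.

Let $\mathcal P$ contain all valuations of the form (2) for the case at hand. Let it also contain every additive valuation that is supported on at most $n$ objects, has weights there proportional to a vector with entries in $X$, and has total value $Q$, $8\alpha Q$ or $2sQ$. There are at most $m^{2n}$ ways to choose at most $n$ objects and give them values in $X$, so $|\mathcal P|\le m^{3n}$. Every $v\in\mathcal P$ has $v(G)\le2\Lambda/\varepsilon\le nR$.

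Fix clocks for $\mathcal P$ by Lemma 1. If a run ends with levels $\ell$, then the vector $\ell$ produces the same run. At that profile, $V(N)$ is at least $v(G)$ and at least $\ell(E)=x(E)$, while the surplus is at most $v(T)+2\ell(G\setminus E)$. Every run therefore satisfies

$$\max\{v(G),x(E)\}\le\alpha\big[v(T)+\ell(G\setminus E)\big]. \tag{3}$$

### 4.2 Surplus That Cannot Be Verified

Inequality (3) lets the auction justify a loss by pointing to the levels of the survivors. We now choose background values that are almost useless for this purpose.

**Lemma 3** *There is $z\in\{1,2,4,\dots,\Theta\}^G$, with at least $m^{1/(20\alpha)}$ entries equal to $\Theta$, that has the following property. If $v\in\mathcal P$, $|B|\le n$, and $x\in X^G$ agrees with $z$ outside $B$, then the run of $v$ at $x$ satisfies*

$$\max\{v(G),x(E)\}\le2\alpha\big[v(T)+x(B\setminus E)+2R\big]. \tag{4}$$

**Proof** Let $\gamma=1/(10\alpha)$. Draw each $z_g$ independently by starting at 1 and repeatedly doubling with probability $(1+\gamma)/2$. Stop at the first failure or on reaching $\Theta$. Since $1+\gamma\ge2^\gamma$, the number of entries equal to $\Theta$ is binomial with mean

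$$\frac m\Theta(1+\gamma)^{\log\Theta}\ge2\Theta^\gamma\ge2m^{1/(20\alpha)}.$$

By Chebyshev's inequality, it is at least half its mean with probability above $1/2$.

Fix $v$, $B$ and the values on $B$. During the run, let $\sigma$ be the total level of the uneliminated bidders outside $B$, and let $d$ be the total value of the eliminated bidders outside $B$. Put $\Phi=2\alpha\sigma-d$. Initially $\Phi\le2\alpha R$, and questions to members of $B$ do not change $\Phi$.

Suppose that a bidder outside $B$ is asked at level $a\le\Theta$. Given the history, he survives with probability at most $(1+\gamma)/2$. The change $\zeta$ in $\Phi$ is $2\alpha a$ if he survives and $-(2\alpha+1)a$ otherwise. Thus $|\zeta|\le3\alpha a$ and

$$\mathbb E\zeta\le2\alpha\gamma a-\frac{(1-\gamma)a}2\le-\frac a4.$$

Take $\lambda=1/(36\alpha^2\Theta)$. The inequality $e^w\le1+w+w^2$ for $|w|\le1$ gives

$$\mathbb E e^{\lambda\zeta}\le1-\frac{\lambda a}4+9\lambda^2\alpha^2a^2\le1.$$

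So $e^{\lambda\Phi}$ is a supermartingale, and the run has bounded length. By Markov's inequality, the run ends with $\Phi>4\alpha R$ with probability at most $e^{-R/(18\alpha\Theta)}\le m^{-14n}$. There are at most $m^{5n}$ choices of $v$, $B$ and the values on $B$. Hence some $z$ with enough entries equal to $\Theta$ makes all these runs end with $\alpha\sigma\le2\alpha R+d/2$.

For such a run, let $J=v(T)+x(B\setminus E)+2R$. Then (3) gives
$$\max\{v(G),x(E)\}\le\alpha J+d/2.$$
Since $d\le x(E)$, inequality (4) follows. ∎

Fix this $z$, and call $g$ a *top* bidder if $z_g=\Theta$. The right side of (4) is at most $8\alpha nR$. Consequently, **each run covered by Lemma 3 eliminates at most $\Delta$ bidders of value $\Theta$.** For a set $A$ of top bidders, let $z[A]$ denote $z$ with the values on $A$ raised to $b$.

### 4.3 Fragile Offers

**Definition 4** A bundle $S$ is **offered** at $x$ if the run of some $v\in\mathcal P$ at $x$ has $T\supseteq S$ and $q\le Q$.

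If $S$ is offered at $x$, incentive compatibility gives every $v\in\mathcal P$ a payoff of at least $v(S)-Q$ at $x$. We exploit this with two additive valuations in $\mathcal P$.

For $|S|=s$, let $e_S$ put value $2Q$ on each object of $S$. A payoff of at least $2sQ-Q$ requires all of $S$ and a payment of at most $Q$. So $S$ is offered at $x$ if and only if the run of $e_S$ at $x$ has $T\supseteq S$ and $q\le Q$.

For $1\le|S|\le n$, let $p_{S,x}$ be supported on $S$, with weights proportional to $x$ and total value $8\alpha Q$. This valuation shows that an offered bundle cannot be too valuable to the local bidders.

**Lemma 4** *Let $x$ agree with $z$ outside a set $B$ with $|B|\le n$. Let $\emptyset\ne S\subseteq B$ satisfy $x(B\setminus S)\le R$. If the run of $p_{S,x}$ at $x$ gives a payoff of at least $(8\alpha-1)Q$, then $x(S)<256\alpha^3R$. In particular, this holds if $S$ is offered at $x$.*

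**Proof** Payments are non-negative, so $p_{S,x}(S\setminus T)\le Q$. That is, $x(S\setminus T)\le x(S)/(8\alpha)$. Since $T\subseteq E$, inequality (4) yields

$$\Big(1-\frac1{8\alpha}\Big)x(S)\le2\alpha\Big[8\alpha Q+\frac{x(S)}{8\alpha}+3R\Big].$$

With $\alpha\ge2$ and $Q=8\alpha R$, this gives $\frac{11}{16}x(S)\le128\alpha^3R+6\alpha R\le130\alpha^3R$. ∎

We now raise the values in an offered bundle until the offer is about to be withdrawn.

**Lemma 5** *Let $S$ and $F$ be disjoint sets of top bidders with $|S|=s$ and $|F|<r$, and suppose that $S$ is offered at $z[S\cup F]$. Then there are a non-empty set $Y\subseteq S$ and a vector $y\in X^G$, equal to $z[S\cup F]$ outside $S$ and at least $b$ on $S$, such that*

1. *$S$ is offered at $y$;*
2. *for each $g\in Y$, we have $2y_g\le rb$, and $S$ is no longer offered if $y_g$ alone is doubled;*
3. *$y(S\setminus Y)\le\delta y(S)$.*

**Proof** Let $w^0=z[S\cup F]$. For $j=1,\dots,I$, obtain $w^j$ from $w^{j-1}$ by repeatedly doubling single entries in $S$, subject to keeping them at most $2^jb$ and keeping $S$ offered. Stop when no further doubling is possible. Let $C_j=\{g\in S:w^j_g=2^jb\}$. Each member of $C_j$ had value at most $2^{j-1}b$ in $w^{j-1}$, so

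$$w^j(S)-w^{j-1}(S)\ge\tfrac12w^j(C_j).$$

If $w^j(C_j)>\delta w^j(S)$ for every $j$, then

$$w^I(S)\ge(1+\delta/2)^Isb\ge2^{\delta I/2}sb=2^{11}\alpha^4\cdot\frac R{8\alpha}=256\alpha^3R.$$

This contradicts Lemma 4 with $B=S\cup F$, because $|F|b\le R$. Hence $w^j(C_j)\le\delta w^j(S)$ for some $j$. Take $y=w^j$ and $Y=S\setminus C_j$, which is non-empty. Doubling a member of $Y$ respects the bound $2^jb\le rb$, so it must withdraw the offer. ∎

### 4.4 Separating the Offers

Whether a bundle is offered may depend on values anywhere in the market. But there are many top bidders, and each run eliminates few of them. We can therefore place many offers so that they do not affect each other. The method is the random selection used to find free sets for set mappings (see Spencer, 1972).

**Lemma 6** *There are pairwise disjoint sets $S_1,F_1,\dots,S_K,F_K$, non-empty sets $Y_i\subseteq S_i$, and a vector $y\in X^G$ equal to $z$ outside $\bigcup_i(S_i\cup F_i)$, with the following properties.*

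1. *$|S_i|=s$ and $|F_i|<r$. We have $y_g\ge b$ on $S_i$, $y_g=b$ on $F_i$, and $2y_g\le rb$ on $Y_i$. Also $y(S_i\setminus Y_i)\le\delta y(S_i)$.*
2. *At any variant of $y$, the bundle $S_i$ is offered if and only if no member of $Y_i$ is doubled.*
3. *In the coverage case, no set of $L$ objects from $\bigcup_iS_i$ is offered at any variant of $y$.*

**Proof** Draw a uniformly random list of $n$ distinct top bidders, and divide it into groups $A_1,\dots,A_K$ of size $k$. We use one estimate throughout. Condition on the entries in some positions of the list, and consider a run covered by Lemma 3 that is determined by those entries and changes $z$ only on them. The entry in any other given position is eliminated in this run with probability at most $\eta$.

*One offer in each group.* Let $A$ be a group. Run, at $z[A]$, the additive valuation $v$ that spreads total value $Q$ equally over $A$. Since $kb=R$, inequality (4) gives $8\alpha R\le2\alpha[v(T)+3R]$. Hence $v(T)\ge R$ and $|T\cap A|\ge k/(8\alpha)=s$. The payment is at most $Q$, so some $S\subseteq A$ of size $s$ is offered at $z[A]$.

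Let $F$ be the set of members of $A\setminus S$ who are asked at level $\Theta$ in the run of $e_S$ at $z[A]$. Returning the other members of $A\setminus S$ to the value $\Theta$ changes no answer. Thus $S$ is offered at $z[S\cup F]$.

Suppose that $|F|\ge r$, and let $g_1,\dots,g_r$ be the first members of $F$ to be asked at level $\Theta$. The run of $e_S$ at $z[S\cup\{g_1,\dots,g_{j-1}\}]$ follows the run at $z[A]$ until $g_j$ is asked at that level, and then eliminates him. Take a union bound over the positions of $S$ and of $g_1,\dots,g_r$ in the group, applying the estimate once for each $j$. Since $k=8\alpha s$ and $s=16\alpha r$,

$$\Pr[|F|\ge r]\le\binom ks k^r\eta^r\le\big[(8e\alpha)^{16\alpha}k\eta\big]^r.$$

By (1), the probability that this occurs in any group is below $1/3$. For each group $A_i$ in which it does not occur, Lemma 5 supplies $S_i$, $F_i$, $Y_i$ and a vector $y^i$. We make all choices by a fixed rule, so that they depend on $A_i$ alone.

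*No interference.* For each such group, consider the runs of $e_{S_i}$ at $y^i$ and at the vectors obtained from $y^i$ by doubling one member of $Y_i$. There are at most $K(s+1)\le n$ of these runs in total. The probability that one of them eliminates a member of another group is at most $n^2\eta<1/3$.

*No large offers.* In the coverage case, consider every set $U$ of $L$ listed bidders and every $w\in X^G$ that agrees with $z$ outside $U$. The probability that some run of $p_{U,w}$ at $w$ eliminates a listed bidder outside $U$ is at most $(n|X|)^Ln\eta<1/3$.

Fix a list for which none of these bad events occurs. Let $y$ agree with $y^i$ on each $A_i$, and with $z$ elsewhere. Property 1 follows from Lemma 5.

Let $x$ be a variant of $y$. The vector that agrees with $x$ on $A_i$ and with $z$ elsewhere is one of those considered for group $i$ above. Passing from it to $x$ only raises the values of bidders whom the run of $e_{S_i}$ does not eliminate. That run is therefore unchanged, and it determines whether $S_i$ is offered. This proves property 2.

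For property 3, suppose that $U\subseteq\bigcup_iS_i$ has size $L$ and is offered at $x$. Let $w$ agree with $x$ on $U$ and with $z$ elsewhere. By the same reasoning, $p_{U,w}=p_{U,x}$ has the same run at $w$ as at $x$. Its payoff at $w$ is therefore at least $(8\alpha-1)Q$. Lemma 4 with $B=S=U$ gives $w(U)<256\alpha^3R=Lb$. This is impossible, since every value on $U$ is at least $b$. ∎

### 4.5 Completing the Proof

**Proof of Theorem 2** Take the sets of Lemma 6, and give bidder 0 the corresponding valuation $v^*$ from (2). We verify the hypothesis of Lemma 2 with $u=v^*(G)-Q$.

At a variant that is not full, some $S_i$ is offered. Since $v^*(S_i)=v^*(G)$, bidder 0's payoff is at least $u$.

At a full variant, suppose that his payoff were at least $u$. Then $q\le Q$ and $v^*(G)-v^*(T)\le Q$. Every subset of $T$ is then offered, so $T$ contains no $S_i$. In the XOS case this gives $v^*(G)-v^*(T)\ge\Lambda/s=2Q$, a contradiction.

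In the coverage case, put $c_i=|T\cap S_i|\le s-1$. Property 3 gives $\sum_ic_i\le L-1$. Also $1-c_i/s\ge1/(c_i+1)\ge2^{-c_i}$. Hence

$$v^*(G)-v^*(T)\ge\Lambda\prod_i\Big(1-\frac{c_i}s\Big)\ge\Lambda2^{-(L-1)}=2Q,$$

again a contradiction.

Lemma 2 now provides a full variant $x$ whose run eliminates all but at most one member of each $Y_i$. Let $B=\bigcup_i(S_i\cup F_i)$ and $W=\sum_iy(S_i)$. Then $|B|\le n$ and

$$W\ge Ksb=32\alpha\Lambda/\varepsilon. \tag{5}$$

The survivors in $B$ lie among the sets $S_i\setminus Y_i$, the sets $F_i$, and the $K$ doubled bidders. Since $Krb=\delta Ksb\le\delta W$, each of these three collections has total value at most $\delta W$. So $x(B\setminus E)\le3\delta W$ and $x(E)\ge(1-2\delta)W$. By (4),

$$(1-2\delta)W\le2\alpha\Big[\frac{2\Lambda}\varepsilon+3\delta W+2R\Big]\le\frac{8\alpha\Lambda}\varepsilon+\frac38W.$$

As $2\delta\le1/16$, this gives $W<16\alpha\Lambda/\varepsilon$, contradicting (5). The guarantee is therefore less than $2/\alpha$. ∎

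**Corollary 1** *Suppose that there are at least $m+1$ bidders, with a common set of possible valuations. The best guarantee of an incentive compatible ascending auction tends to zero as $m\to\infty$ if this set is*

1. *the set of submodular valuations within a factor $1+\varepsilon$ of a gross substitutes valuation, for any fixed $\varepsilon>0$; or*
2. *any convex set of real-valued valuations that contains all unit-demand valuations.*

**Proof** Fix the valuations of any extra bidders at zero. For large $m$, each domain then contains the coverage domain of Theorem 2. In the second case this is because every coverage valuation, including every additive one, is an average of suitably scaled unit-demand valuations. ∎

## 5 What Remains Possible

In local–global markets, the guarantee need not fall faster than logarithmically. The following auction is a version of equal cost sharing (Moulin, 1999). Its bound parallels that of Christodoulou et al. (2022) for clock auctions, and we include it to calibrate Theorem 2.

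**Theorem 3** *In a local–global market where bidder 0 may have any valuation, some incentive compatible ascending auction has guarantee at least $1/(3+\ln m)$. Hence the best guarantee on the XOS domain of Theorem 2 is $(\log m)^{-\Theta(1)}$.*

**Proof** Raise a common price $p$ continuously from zero, quoting it to each active local bidder for every non-empty bundle. A local bidder becomes inactive, and his prices freeze, when he demands the empty bundle. Bidder 0's price for every non-empty bundle is the largest value so far of $p$ times the number of active local bidders.

Stop as soon as bidder 0 demands the empty bundle, before processing any simultaneous exits, and give the active local bidders their objects. If instead all local bidders become inactive first, give $G$ to bidder 0. Each bidder wins or loses according to a threshold price that does not depend on his own valuation. So the auction is incentive compatible.

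Let $\beta$ be bidder 0's final price. If the local bidder with the $j$th highest value became inactive, that value is at most $\beta/j$. The inactive bidders therefore have total value at most $\beta(1+\ln m)$. If bidder 0 wins, the surplus is at least $\beta$. If he loses, his value for $G$ is $\beta$, and the active local bidders pay $\beta$ in total. In either case the surplus is at least $\beta$, and $V(N)$ exceeds it by at most $\beta(2+\ln m)$. ∎

The loss in Theorem 2 comes from combining several requirements, and relaxing any of the following changes the answer.

*Incentives.* If bidders are simply assumed to be sincere, the DSV auction is efficient for all valuations.

*Paying the final price.* If discounts may be subtracted at the end, the auctions of Mishra and Parkes (2007) reach the VCG outcome for all valuations; see also Lahaie and Lubin (2025). Theorem 2 shows how much such discounts are worth. They raise the deterministic guarantee on our domains from nearly zero to one.

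*Determinism.* In a local–global market, a fair coin that awards everything either to bidder 0 or to the local bidders obtains half the efficient surplus in expectation. For any number of XOS bidders, Rubinstein and Singla (2026) obtain an expected fraction $\Omega(1/\log\log m)$ by sampling bidders and posting prices to the rest. By Theorem 2, no deterministic, incentive compatible ascending auction matches that rate, whatever prices it uses.

## 6 Conclusion

Gross substitutes was known to be important for reaching the exact VCG outcome with rising prices. We have shown that it also matters for approximate efficiency. Once a single bidder may have either an additive valuation or a nearly unit-demand submodular one, no deterministic, incentive compatible ascending auction guarantees a fraction of the surplus independent of the number of objects.

The cause is the cost of honoring offers. Incentives require the auctioneer to find the best offer due to each bidder, and rising prices make that search destructive for the other bidders.

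Three questions remain open. The exact rates in local–global markets are not determined, particularly for submodular valuations. Markets with many global bidders may force a larger loss. Finally, Lemmas 1 and 2 use the order in which reports arrive, and we do not know whether Theorem 2 holds under DSV's weaker informational condition, which does not refer to that order.

## References

Ausubel, L. M. (2004). An efficient ascending-bid auction for multiple objects. *American Economic Review*, **94**(5):1452–1475.

Ausubel, L. M. and P. R. Milgrom (2002). Ascending auctions with package bidding. *Frontiers of Theoretical Economics*, **1**(1).

Blumrosen, L. and N. Nisan (2010). Informational limitations of ascending combinatorial auctions. *Journal of Economic Theory*, **145**(3):1203–1223.

Christodoulou, G., V. Gkatzelis, and D. Schoepflin (2022). Optimal deterministic clock auctions and beyond. In *Proceedings of ITCS*.

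Demange, G., D. Gale, and M. Sotomayor (1986). Multi-item auctions. *Journal of Political Economy*, **94**:863–872.

de Vries, S., J. Schummer, and R. V. Vohra (2007). On ascending Vickrey auctions for heterogeneous objects. *Journal of Economic Theory*, **132**(1):95–118. Numbering refers to the version of August 2005.

Dobzinski, S. (2011). An impossibility result for truthful combinatorial auctions with submodular valuations. In *Proceedings of STOC*.

Dobzinski, S., S. Ron, and J. Vondrák (2022). On the hardness of dominant strategy mechanism design. In *Proceedings of STOC*.

Dütting, P., V. Gkatzelis, and T. Roughgarden (2017). The performance of deferred-acceptance auctions. *Mathematics of Operations Research*, **42**(4):897–914.

Gul, F. and E. Stacchetti (2000). The English auction with differentiated commodities. *Journal of Economic Theory*, **92**(1):66–95.

Kelso, A. S. and V. P. Crawford (1982). Job matching, coalition formation and gross substitutes. *Econometrica*, **50**(6):1483–1504.

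Lahaie, S. and B. Lubin (2025). Iterative Vickrey auctions via linear programming. arXiv:2507.03252.

Lehmann, B., D. Lehmann, and N. Nisan (2006). Combinatorial auctions with decreasing marginal utilities. *Games and Economic Behavior*, **55**(2):270–296.

Milgrom, P. and I. Segal (2020). Clock auctions and radio spectrum reallocation. *Journal of Political Economy*, **128**(1):1–31.

Mishra, D. and D. C. Parkes (2007). Ascending price Vickrey auctions for general valuations. *Journal of Economic Theory*, **132**(1):335–366.

Moulin, H. (1999). Incremental cost sharing: Characterization by coalition strategy-proofness. *Social Choice and Welfare*, **16**(2):279–320.

Qiu, F. V. (2026). The hardness of dominant strategy mechanism design, revisited. arXiv:2610.06773.

Ron, S. (2024). Impossibilities for obviously strategy-proof mechanisms. In *Proceedings of SODA*.

Roughgarden, T., I. Talgam-Cohen, and J. Vondrák (2017). When are welfare guarantees robust? In *Proceedings of APPROX/RANDOM*, 22:1–22:23.

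Rubinstein, A. and S. Singla (2026). Improved combinatorial auctions with and without samples. arXiv:2610.17517.

Spencer, J. (1972). Turán's theorem for $k$-graphs. *Discrete Mathematics*, **2**(2):183–186.
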